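# The Cost of Universal Denoising for Hidden Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoisers and masked language models estimate each symbol of a corrupted sequence from the data on both sides of it, usually without knowing the source. For one-sided prediction, a good compressor gives a good predictor however dependent the data are. For denoising, finite-sample guarantees against the Bayes denoiser have relied on mixing assumptions.

We remove these assumptions. We show that a code with redundancy $R$ on $n$ symbols gives a denoiser with excess squared error $O((1+R)/\sqrt n)$ per symbol, and that this is optimal. For hidden Markov models with $S$ states and $O(S)$ symbols, one noisy sequence of length $\tilde O(S^2/\epsilon^2)$ suffices to come within $\epsilon$ of the Bayes denoiser. Neither exponent can be lowered, although one-sided prediction needs only $\tilde O(S^2/\epsilon)$ symbols. We also answer Ordentlich's question of whether one can denoise as well as the better of two arbitrary denoisers. The answer is yes for every invertible channel with an output common to all inputs, and no for invertible channels in general.

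## I. Introduction

Many learning tasks ask for a signal to be recovered from a corrupted copy. Sensor traces contain faulty readings, images contain noisy pixels, and language models are trained to fill in masked tokens. In each case the symbols depend on one another, and this dependence is what makes recovery possible. It is rarely known in advance, so it must often be learned from the corrupted data.

The natural benchmark is the Bayes denoiser, which knows the source. Weissman et al. [19] show that one algorithm can match it asymptotically for every stationary source. Their result does not say how long the sequence must be.

For prediction of the next symbol, this question is well understood. By the chain rule, the excess log losses of a predictor add up to the redundancy of the associated code. Hidden Markov models can therefore be predicted at nearly the parametric rate with no assumption on mixing [6]. A denoiser, however, conditions on both past and future, and two-sided conditional probabilities satisfy no chain rule. Existing analyses assume instead that distant observations have little influence [4, 12]. To our knowledge, it was not known whether a polynomial number of symbols suffices for all hidden Markov models.

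In this paper, we answer this question and determine what the lack of a chain rule costs. We consider three settings.

For *general sources*, we show that denoising reduces to compression at the price of a factor $\sqrt n$. The worst-case regret for a family of $M$ sources is $\Theta(\min\{1,\log M/\sqrt n\})$, compared with $O(\log M/n)$ for prediction.

For *hidden Markov sources*, we improve the regret to $\tilde O(\sqrt{\log M/n})$, where $M$ is now a covering number. We show that the exponent $1/2$ is optimal.

For *arbitrary denoisers* and individual sequences, we show that one can compete with any $e^{o(\sqrt n)}$ denoisers under a mild condition on the channel. Without that condition, it can be impossible to compete with two.

### A. Related Work

The denoiser of [19] has finite-sample guarantees against sliding-window rules, and [18] gives lower bounds for that comparison class. Ordentlich [8] asks whether one can compete with two unrestricted denoisers. He shows that selection by unbiased loss estimates can fail, and solves the binary symmetric channel by adding a randomization step.

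For hidden Markov models, [11] and [6] study one-sided prediction without mixing. Two-sided estimation is analyzed in [4] when the transition probabilities are bounded below, and in [12] under conditional mixing. El Alaoui and Montanari [5] show that local estimation on amenable graphs is asymptotically optimal for a known model and almost every level of side information.

Verdú [17] expresses relative entropy as an integral of denoising regret over noise levels. Jiang and Zhang [7] bound regret by Hellinger distance for scalar Gaussian mixtures. We need a bound at a single noise level with the correct dependence on dimension.

Our proofs use several known devices. Bounding a derivative in the noise level by the fluctuation of the noise is familiar from disordered systems [3]. Conditioning on the two states that flank a segment, so that separate guarantees can be added, is the Markov quilt technique used for privacy in [14, 13]. Our lower bounds use random codes near capacity [9], recursive secret sharing [10, 1], and amplification by formulas [16].

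## II. Preliminaries

### A. Sources and Noise

A *source* is a distribution $P$ on $\mathcal X^n$, where $|\mathcal X|=q\ge2$. We draw $X\sim P$ and pass each symbol independently through a known channel $W$ to obtain $Y$. We write $\tilde P$ for the law of $Y$.

**Example 1 (replacement noise).** Each symbol is kept with probability $1-p$, where $0<p<1$. Otherwise it is replaced by a draw from a fixed distribution $\nu$ on $\mathcal X\cup\{\star\}$. This includes masking ($\nu=\delta_\star$) and symmetric errors ($\nu$ uniform on $\mathcal X$). We represent $x$ by its indicator vector $\phi(x)\in\mathbb R^q$, and set $\kappa=40/(p(1-p)^2)$.

**Example 2 (Gaussian noise).** Here $\mathcal X\subset\mathbb R$ and $Y=X+\sigma Z$, with $Z$ standard normal. We set $\phi(x)=x$ and $\kappa=4\sigma^2$.

A channel with finitely many outputs is *invertible* if its rows $W(\cdot|x)$ are linearly independent. It is *regular* if, in addition, some output has positive probability under every input. Replacement noise is regular. For all finite channels we take $\phi$ as in Example 1.

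**Hidden Markov Models.** An $S$-state hidden Markov model (HMM) is a time-homogeneous chain $H_1\to\dots\to H_n$ on $S$ states, with each $X_v$ emitted independently given $H_v$. The initial distribution is arbitrary. The chain may be reducible or periodic, and any transition or emission probability may be zero.

### B. Denoising Regret

A denoiser $f$ maps $Y$ to an estimate of $\phi(X)=(\phi(X_v))_{v\le n}$. The Bayes denoiser for $P$ is $m^P(Y)=\mathbb E_P[\phi(X)\mid Y]$.

**Definition II.1 (Regret).** The regret of $f$ on $P$ is its excess squared error per symbol:
$$\mathrm{Reg}(f,P)=\frac1n\mathbb E_P\big[\|f(Y)-\phi(X)\|^2-\|m^P(Y)-\phi(X)\|^2\big]=\frac1n\mathbb E_P\|f(Y)-m^P(Y)\|^2 .$$

The denoiser sees only $Y$. It has no clean training data.

### C. Notation

Logarithms are natural unless a base is shown. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $z_\pm=\max\{\pm z,0\}$. The sequence $Y$ with its $v$-th symbol removed is $Y_{-v}$. The notation $\tilde O$ hides logarithmic factors and the dependence on the noise level.

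**Previous Results on Mismatch.** Suppose we use $m^Q$ when the source is $P$. For Gaussian noise, [17] shows that the integral of $\mathrm{Reg}(m^Q,P)$ over the signal-to-noise ratio $1/\sigma^2$ equals $2\,\mathrm{KL}(P\|Q)/n$. This controls most noise levels, but not any prescribed one. We will see that the rate $\mathrm{KL}/n$ fails at a prescribed level.

## III. Results

### A. General Sources

**Setup:** The true source is $P$, and we denoise as if it were $Q$. We may regard $Q$ as a code whose redundancy is $\mathrm{KL}(P\|Q)$.

**Theorem III.1.** Under replacement or Gaussian noise, any two sources satisfy
$$\mathrm{Reg}(m^Q,P)\le\frac{\kappa\,\big(2\,\mathrm{KL}(P\|Q)+7\big)}{\sqrt n}.\tag{1}$$
If $P\le e^KQ$ pointwise, then also
$$\mathrm{Reg}(m^Q,P)\le\frac{8\kappa\,\big(1+\mathrm{KL}(\tilde P\|\tilde Q)\big)\log(e+K)}{\sqrt n}.\tag{2}$$

For a family of $M\ge2$ sources, the uniform mixture has redundancy at most $\log M$. Its Bayes denoiser therefore has regret $O(\log M/\sqrt n)$ on every member. No denoiser does better in the worst case.

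**Theorem III.2.** Fix the alphabet, and fix Gaussian noise or a regular channel. There is $c>0$ such that for all large $n$ and all $M\ge2$, there are sources $P_1,\dots,P_M$ with
$$\inf_f\max_j\mathrm{Reg}(f,P_j)\ge c\min\{1,\log M/\sqrt n\}.$$

### B. Hidden Markov Sources

**Setup:** Let $\Theta$ be a family of $S$-state HMMs. A finite set $\Theta'$ of $S$-state HMMs *covers* $\Theta$ if for every $\theta\in\Theta$ there is $\theta'\in\Theta'$ such that each transition and emission probability of $\theta$ is at most $1+1/n$ times that of $\theta'$. A finite family covers itself.

> **Algorithm 1** (noisy sequence $Y$, cover $\Theta'$ of size $M$)
> 1. Split the positions into $B=\lceil\log 2M\rceil$ consecutive blocks $I_1,\dots,I_B$, each of length at most $2n/B$.
> 2. Let $\bar P_\theta$ be the source that generates the blocks independently from $\theta$, each from a uniform first state.
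> 3. Set $Q=\frac12U+\frac1{2M}\sum_{\theta\in\Theta'}\bar P_\theta$, where $U$ is uniform on $\mathcal X^n$.
> 4. For $v\in I_j$, return $\mathbb E_Q[\phi(X_v)\mid Y_{I_1\cup\dots\cup I_j}]$.

**Theorem III.3.** Suppose $\Theta$ has a cover of size $M$, with $\log 2M\le n$. Under replacement or Gaussian noise, the regret of Algorithm 1 on every member of $\Theta$ is at most
$$C\kappa\sqrt{\frac{\log 2M}{n}}\;\log(eS)\,\log(e+n\log 2q),$$
where $C$ is an absolute constant.

The gain over (1) arises because the factor in Theorem III.1 is the square root of the sequence length. Working in blocks reduces this factor. The redundancies of the blocks still add up, with an extra charge of $2\log S$ per block.

**A Matching Exponent**

**Theorem III.4.** Consider masking with $p=1/2$. For each $\eta\in(0,1/2)$ there are $c,C>0$ with the following property. For every integer $m\ge2$ and every $1\le r\le n/m^2$, there is a family of $2^{m^2}$ HMMs, with at most $3m+1+2r^C$ states and $m+C$ symbols, such that every denoiser has regret at least
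$$c\,\frac{m^2}{n}\,r^{1/2-\eta}$$
on some member of the family.

Taking $r=n/m^2$ gives families of size $M$, with polynomially many states, whose regret is $\Omega((\log M/n)^{1/2+\eta})$. Thus the exponent in Theorem III.3 is optimal. For the family of all HMMs we obtain the following.

**Corollary III.5.** Let $k=S^2+Sq$.

1. For $n\ge k$, one denoiser has regret $O(\kappa\sqrt{k/n}\,\log^{5/2}n)$ on every $S$-state HMM, under replacement or Gaussian noise.
2. Consider masking with $p=1/2$, and let $q=S$. For each $\eta\in(0,1/2)$ there is $c>0$ such that, for all large $S$ and all $S^2\le n\le S^{2+c}$, every denoiser has regret at least $c(S^2/n)^{1/2+\eta}$ on some $S$-state HMM.

So $\tilde O(S^2/\epsilon^2)$ symbols suffice when $q=O(S)$. Order $S^2$ symbols are needed for a small constant $\epsilon$, and no bound $\tilde O(S^2/\epsilon^a)$ holds with $a<2$. Prediction needs only $\tilde O(S^2/\epsilon)$ symbols [6], so denoising is strictly harder to learn.

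**Hidden Markov Fields**

Theorem III.1 also applies beyond chains. Fix any directed graph on the $n$ positions. A hidden Markov field on this graph is the $X$-marginal of a law proportional to
$$\prod_{\text{edges }(u,v)}\psi(h_u,h_v)\prod_v\chi(h_v,x_v),$$
where each $h_v$ takes $S$ values and $\psi,\chi\ge0$ are unknown.

**Theorem III.6.** Under replacement or Gaussian noise, one denoiser has regret at most $\kappa(2k\log(n^2+1)+7)/\sqrt n$ on every such field, where $k=S^2+Sq$.

This holds at every temperature and allows hard constraints.

### C. Arbitrary Denoisers

**Setup:** Now the clean sequence is arbitrary, and we are given denoisers $f_1,\dots,f_M$, with $M\ge2$. Let $R(f,x)$ be the expected loss per symbol of $f$ when the clean sequence is $x$. Define
$$\mathrm{Reg}^*(f)=\max_x\big[R(f,x)-\min_jR(f_j,x)\big].$$
The question of [8] is whether this can always be made to vanish when $M=2$.

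**Theorem III.7.** Let $W$ be regular. There is a constant $C_W$ such that the following hold for all $f_1,\dots,f_M$.

1. For any loss with values in $[0,1]$ and a finite reconstruction alphabet, some randomized denoiser has $\mathrm{Reg}^*\le C_W(\log M/\sqrt n)^{1/2}$.
2. For squared loss, if $W$ is replacement noise or has positive entries, some denoiser has $\mathrm{Reg}^*\le C_W\log M/\sqrt n$.

The second bound is tight for $\log M\le\sqrt n$, by Theorem III.2 with $f_j=m^{P_j}$. An invertible channel with two inputs is either regular or noiseless, so the question has a positive answer for all such channels. With three inputs it can have a negative answer.

**Theorem III.8.** Let $Y_v=X_v+\xi_v \pmod 3$, where the $\xi_v$ are independent fair bits. This channel is invertible. Under Hamming loss, there are two denoisers against which every randomized denoiser has $\mathrm{Reg}^*\ge e^{-2}/4-o(1)$.

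## IV. Conclusion

We have shown that universal denoising needs no mixing assumption. Compression controls denoising up to a factor $\sqrt n$, and this factor is necessary. For hidden Markov models, the resulting sample size has optimal exponents in the number of states and in the accuracy.

Two limitations remain. Our guarantees are statistical, and we make no claim of computational efficiency. Also, when $S$ is fixed and $n\to\infty$, our bounds leave the regret between $\Omega(1/n)$ and $\tilde O(1/\sqrt n)$.

## Appendix

For sources $P\ll Q$, write $\ell=\log(d\tilde P/d\tilde Q)$ and $\Delta=\mathrm{KL}(\tilde P\|\tilde Q)$. If $\Gamma$ is a function of the noise alone, define
$$g(y)=\mathbb E_Q[\Gamma\mid Y=y],\qquad \Phi(\Gamma)=\mathbb E_P[\,g(Y)-\ell(Y)\Gamma\,].$$
Lemma D.1 bounds $\Phi$, and Lemma D.2 relates it to two-sided conditional probabilities. Both are proved in part D.

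### A. Proofs for General Sources

**Proof (of Theorem III.1).** We may assume $P\ll Q$. By Lemma D.1, it suffices to find $\Gamma$ with $\mathbb E\Gamma=0$ and $\mathbb Ee^{|\Gamma|}\le3$ such that
$$\mathbb E_P\|m^P-m^Q\|^2\le\kappa\sqrt n\,\Phi(\Gamma).\tag{3}$$

*Replacement noise.* Let $\alpha$ and $\beta$ be the laws of $X_v$ given $Y_{-v}$ under $P$ and $Q$. Put $\tilde\alpha=\alpha W$ and $\tilde\beta=\beta W$. After seeing $Y_v=y$, the first posterior is
$$\alpha_y=(1-w_\alpha)\delta_y+w_\alpha\alpha,\qquad w_\alpha=p\nu(y)/\tilde\alpha(y),$$
and the second has the same form. Since $p\nu(y)\le\min\{\tilde\alpha(y),\tilde\beta(y)\}$,
$$\mathrm{TV}(\alpha_y,\beta_y)\le|w_\alpha-w_\beta|+\mathrm{TV}(\alpha,\beta)\le\frac{|\tilde\alpha(y)-\tilde\beta(y)|}{\max\{\tilde\alpha(y),\tilde\beta(y)\}}+\frac{\mathrm{TV}(\tilde\alpha,\tilde\beta)}{1-p}.$$

Taylor's theorem gives $a\log(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. Hence the first term has mean square at most $2\,\mathrm{KL}(\tilde\alpha\|\tilde\beta)$ under $y\sim\tilde\alpha$. We apply Pinsker's inequality to the second term, and use $\|\alpha_y-\beta_y\|^2\le2\,\mathrm{TV}(\alpha_y,\beta_y)^2$. This gives
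$$\mathbb E_{y\sim\tilde\alpha}\|\alpha_y-\beta_y\|^2\le\frac{10}{(1-p)^2}\mathrm{KL}(\tilde\alpha\|\tilde\beta).$$
Averaging over $Y_{-v}$, summing over $v$ and applying Lemma D.2 proves (3).

*Gaussian noise.* Regard $\Delta$ as a function of $t=\sigma^2$. The differential form of the identity in [17] is
$$\mathbb E_P\|m^P-m^Q\|^2=-2t^2\Delta'(t).$$
The logarithmic derivative of the noise density in $t$ is $G/(2t)$, where $G=\|Z\|^2-n$. The sources have finite support, so we may differentiate under the integral:
$$\Delta'=\int\ell\,\partial_t\tilde P-\int\tilde P\,\partial_t\log\tilde Q=-\frac{\Phi(G)}{2t}.$$
Thus (3) holds with equality for $\Gamma=G/(4\sqrt n)$. Finally, $\log\mathbb Ee^{\lambda G}\le2n\lambda^2$ for $|\lambda|\le1/4$, so $\mathbb Ee^{|\Gamma|}\le2e^{1/8}<3$. ∎

**Proof (of Theorem III.2).** By reducing $M$, we may assume $\log M\le\sqrt n$. Constants below depend only on the alphabet and the channel.

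*Choosing a code size.* Let $X$ have the uniform law $U$, and let $Y$ be its noisy version. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Put
$$\Lambda(w)=\frac{W^n(Y\mid w)}{\tilde U(Y)},\qquad \mu=m^U(Y),\qquad u=\phi(X)-\mu .$$
Both $\log\Lambda(X)$ and $\|u\|^2$ are sums of $n$ i.i.d. terms with positive mean and finite variance. For suitable $C_0,c_0>0$ and large $n$, the following hold together with probability at least $1/2$:
$$|\log\Lambda(X)-\mathbb E\log\Lambda(X)|\le C_0\sqrt n,\qquad\|u\|^2\ge c_0n,\qquad\Pr\big(\Lambda(X')\le\Lambda(X)\mid X,Y\big)\ge\tfrac14 .$$
Indeed, by Chebyshev's inequality each of the first two fails with probability at most $1/8$. The third fails with probability at most $1/4$, because $X$ and $X'$ are i.i.d. given $Y$.

Cover the permitted range of $\log\Lambda(X)$ by $O(\sqrt n/\log M)$ intervals of length $\frac12\log M$. By the pigeonhole principle, there is an integer $N\ge1$ such that the three conditions and
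$$N\le\Lambda(X)\le2N\sqrt M$$
hold together with probability $\Omega(\log M/\sqrt n)$. Call this event $\mathcal G$.

*The sources.* Draw $M$ codebooks, each of $N$ independent uniform words. Let $P_j$ be the empirical distribution of book $j$, and let $Q$ be the average of the $P_j$. Draw $J$ uniformly, and let $X$ be a uniformly chosen entry of book $J$. Then $(X,Y)$ has the law above, and the other entries are uniform and independent of it.

Fix $(X,Y)\in\mathcal G$. Write $L=\Lambda(X)$ and $N_1=N(M-1)$, so that $N\le L\le3N_1$. Let $Z_0$ be the sum of $\Lambda(w)$ over the other entries of book $J$, and let $Z_1$ be the sum over the remaining books. Let $E_0$ and $E_1$ be the corresponding sums of $\Lambda(w)\langle u,\phi(w)-\mu\rangle$.

Weighting a uniform word by $\Lambda$ gives the conditional law of $X'$. Under that law, $\langle u,\phi(X')-\mu\rangle$ is a sum of $n$ independent, centered, bounded terms. Markov's inequality therefore shows that, with probability at least $0.99$,
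$$Z_0\le C_1N,\qquad|E_0|\le C_1N\sqrt n,\qquad|E_1|\le C_1N_1\sqrt n .$$

Now keep only the terms of $Z_1$ that are at most $L$. Their sum has mean $z\ge N_1/4$ and variance at most $Lz\le12z^2$. By the Paley–Zygmund inequality, $Z_1\ge N_1/8$ with probability at least $1/52$. All four bounds thus hold with probability at least $1/200$. When they do,
$$\begin{aligned}\langle u,m^{P_J}-m^Q\rangle&=\frac{L\|u\|^2+E_0}{L+Z_0}-\frac{L\|u\|^2+E_0+E_1}{L+Z_0+Z_1}\\&\ge\|u\|^2\,\frac{L}{L+Z_0}\cdot\frac{Z_1}{L+Z_0+Z_1}-O(\sqrt n)=\Omega(n).\end{aligned}$$
Since $\|u\|^2=O(n)$, it follows that $\|m^{P_J}-m^Q\|^2=\Omega(n)$.

Hence some fixed codebooks satisfy $\frac1n\mathbb E\|m^{P_J}-m^Q\|^2=\Omega(\log M/\sqrt n)$. For fixed codebooks, $m^Q(Y)=\mathbb E[m^{P_J}(Y)\mid Y]$. So $m^Q$ minimizes the average regret over $J$, and the bound applies to every denoiser. ∎

### B. Proofs for Hidden Markov Sources

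**Proof (of Theorem III.3).** Let $P$ be the source generated by $\theta\in\Theta$. Write $Y^j=Y_{I_j}$, and let $Y^{<j}$ denote the earlier blocks. Let $T_j=(F_j,F'_j)$ be the hidden states at the first and last positions of $I_j$. Given $T_j$, the pair $(X_{I_j},Y^j)$ is independent of all observations outside $I_j$.

Let $P_j$ be the law of $X_{I_j}$ given $T_j$. Let $Q_j$ be its law under $Q$ given $Y^{<j}$. On block $j$, Algorithm 1 returns $m^{Q_j}(Y^j)$, while the Bayes denoiser returns $\mathbb E[m^{P_j}(Y^j)\mid Y]$. By Jensen's inequality,
$$n\,\mathrm{Reg}\le\sum_j\mathbb E\|m^{P_j}(Y^j)-m^{Q_j}(Y^j)\|^2 .$$

Every sequence has $Q$-probability at least $q^{-n}/2$. The same lower bound holds for $Q(x_{I_j}\mid x_{I_1\cup\dots\cup I_{j-1}})$, and hence for $Q_j$, which is an average of these conditional laws. Thus $P_j\le e^KQ_j$ with $K=n\log2q$. Conditionally on $(T_j,Y^{<j})$, the block $Y^j$ has law $\tilde P_j$. Applying (2) to each block gives
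$$n\,\mathrm{Reg}\le8\kappa\sqrt{2n/B}\,\log(e+K)\Big(B+\sum_j\mathbb E\,\mathrm{KL}(\tilde P_j\|\tilde Q_j)\Big).\tag{4}$$

It remains to bound the sum. Let $\bar p_j$ be the density of $Y^j$ under $\bar P_\theta$. Removing the conditioning on the last state, and then on the first, gives
$$\tilde P_j(Y^j)\le\frac{S\,\bar p_j(Y^j)}{\Pr(F'_j\mid F_j)}.$$

Let $\theta'$ cover $\theta$. The probability of a path contains at most $2n$ transition and emission factors, so $\bar P_\theta\le e^2\bar P_{\theta'}\le2e^2MQ$. Consequently,
$$\prod_j\bar p_j(Y^j)\le2e^2M\,\tilde Q(Y)=2e^2M\prod_j\tilde Q_j(Y^j).$$
The quantity $-\mathbb E\log\Pr(F'_j\mid F_j)$ is a conditional entropy, and is at most $\log S$. Therefore
$$\sum_j\mathbb E\,\mathrm{KL}(\tilde P_j\|\tilde Q_j)=\mathbb E\log\prod_j\frac{\tilde P_j(Y^j)}{\tilde Q_j(Y^j)}\le2B\log S+2+\log2M .$$
Substituting this into (4), with $B=\lceil\log2M\rceil$, completes the proof. ∎

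**Proof (of Theorem III.4).** Choose an odd integer $d=2a-1\ge3$ with $1/(2\log_2d)\le\eta$, and a prime field $\mathbb F$ with more than $d$ elements. At the cost of changing $c$, we may round $r$ down so that $r=d^h$.

*Sharing a bit.* Place a secret in $\{0,1\}\subset\mathbb F$ at the root of a $d$-ary tree of depth $h$. Each internal node draws a uniform polynomial of degree less than $a$ whose constant term is the node's value. It gives its children the evaluations at $1,\dots,d$. The $r$ leaf values are the shares.

Call a leaf *recoverable* if it is unmasked. Call an internal node recoverable if at least $a$ of its children are. The value of a recoverable node is determined by the unmasked shares, by interpolation.

If a node is not recoverable, the law of the unmasked shares below it does not depend on its value. This follows by induction. Its at most $a-1$ recoverable children have independent uniform values, and the other children reveal nothing about theirs.

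Call a leaf *pivotal* if, at each of its ancestors, exactly $a-1$ of the children off the path to that leaf are recoverable. Every node is recoverable with probability $1/2$, and disjoint subtrees are independent. So a given leaf is pivotal with probability
$$\left[\binom{d-1}{a-1}2^{-(d-1)}\right]^h\ge(2d)^{-h/2}\ge r^{-1/2-\eta}.$$

Suppose a pivotal leaf is masked. Then the root is not recoverable. At each ancestor, the $a-1$ known evaluations put the value of the parent in bijection with the value of the child on the path. Thus, given the unmasked shares, the two possible secrets force two different values of this leaf.

*The family.* For $\theta\in\{0,1\}^{m\times m}$, the source $P_\theta$ emits independent records of length $r+2$. A record consists of a label $i$, a label $j$, and the shares of $\theta_{ij}$. The label $i$ is uniform on $\{1,\dots,m\}$ with probability $m^2r/n$, and is $0$ otherwise. The label $j$ is uniform on $\{1,\dots,m\}$. We set $\theta_{0j}=0$.

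This source is an HMM. It uses $m+1$ states to emit $i$, and $2m$ states to emit $j$ while storing the secret. To emit a share, it stores the secret, the address of the leaf, and the polynomials at the ancestors of that leaf. On moving to the next leaf, it draws the polynomials of the new ancestors. The shares therefore need at most $2(d|\mathbb F|^a)^h\le2r^C$ states. An alphabet of size $\max\{m+1,|\mathbb F|\}$ suffices.

*The regret.* Draw $\theta$ uniformly. At least $n/6$ positions are shares in complete records. For such a position $v$, consider the event that:

1. its record has $i\ne0$, and no other record has the same pair of labels;
2. both labels of its record are unmasked;
3. $v$ is masked and pivotal.

There are at most $n/r$ other records. Each has a given pair with $i\neq0$ with probability $r/n\le1/4$. So the pair is unique with probability at least $(1-r/n)^{n/r}\ge1/4$, and the event has probability at least
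$$\frac1{32}\cdot\frac{m^2r}{n}\cdot r^{-1/2-\eta}.$$

The event is determined by $Y$ and the labels of all the records. On it, the Bayes denoiser for $P_\theta$ knows the secret, so it returns $\phi(X_v)$. Given $Y$ and all the labels, however, $\theta_{ij}$ is still a fair bit. Hence $\phi(X_v)$ is uniform on two distinct indicator vectors, and every denoiser is at expected squared distance at least $1/2$ from it.

Summing over $v$, the regret averaged over $\theta$ is at least $\frac1{384}\frac{m^2}{n}r^{1/2-\eta}$. ∎

**Proof (of Corollary III.5).** Round every transition and emission probability up to a multiple of $1/(nk)$, and renormalize each row. The normalizing constants are at most $1+1/n$. This gives a cover of size $M\le(nk+1)^k$, and Theorem III.3 proves part 1 when $\log2M\le n$. Otherwise the claim is trivial: a constant denoiser has regret at most $2$ under replacement noise, and $f(Y)=Y$ has regret at most $\sigma^2$ under Gaussian noise.

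For part 2, apply Theorem III.4 with $m=\lfloor S/8\rfloor$ and $r=n/S^2$. If $n\le S^{2+1/(2C)}$ and $S$ is large, the family uses at most $S$ states and $S$ symbols. ∎

**Proof (of Theorem III.6).** Define the *type* of $(h,x)$ to be its $S^2$ counts of state pairs on edges, together with its $Sq$ counts of state–symbol pairs. There are at most $(n^2+1)^k$ types. Let $Q$ choose a nonempty type uniformly, and then a uniform configuration of that type.

Every field in the family has a joint law that is constant on each type. That law is therefore at most $(n^2+1)^kQ$ pointwise, and the same holds for the $X$-marginals. Now apply (1). ∎

### C. Proofs for Arbitrary Denoisers

**Proof (of Theorem III.7).** Consider the game in which one player chooses $f$, the other chooses a distribution for $(J,X)$, and the payoff is $\mathbb E[R(f,X)-R(f_J,X)]$. In part 1, $f$ ranges over randomized denoisers. In part 2, it ranges over denoisers with values in a product of simplices.

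The strategy sets are compact and convex. The payoff is continuous, convex in $f$ and linear in the distribution. By the minimax theorem [15], it suffices to find a good $f$ for each distribution of $(J,X)$.

Let $Q$ be the law of $X$, and let $P_j$ be its law given $J=j$. Take $f$ to be the Bayes rule for $Q$. Under $P_j$, the denoiser $f_j$ is no better than the Bayes rule for $P_j$. Moreover,
$$\mathbb E\,\mathrm{KL}(P_J\|Q)=I(J;X)\le\log M.$$
For replacement noise, part 2 now follows from (1).

In general, a regular channel can be written as $(1-p)V+p\delta_{y_0}$, where $y_0$ is a common output and $0<p<1$. Let $\alpha_v$ and $\beta_v$ be the laws of $X_v$ given $Y_{-v}$ under $P_J$ and $Q$. Invertibility gives $\gamma>0$ such that $\mathrm{TV}(\alpha W,\beta W)\ge\gamma\,\mathrm{TV}(\alpha,\beta)$ for all $\alpha,\beta$. Pinsker's inequality and Lemmas D.1 and D.2 yield
$$\frac1n\sum_v\mathbb E\,\mathrm{TV}(\alpha_v,\beta_v)^2\le\frac{2(2\log M+7)}{p\gamma^2\sqrt n}.\tag{5}$$

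If $W$ has positive entries, the Bayes update by $Y_v$ is a Lipschitz function of the prior. So (5) proves the rest of part 2.

For part 1, fix $Y_{-v}$. Any rule mapping $Y_v$ to a reconstruction has risks under $\alpha_v$ and $\beta_v$ that differ by at most $\mathrm{TV}(\alpha_v,\beta_v)$. The rule that is optimal for $\beta_v$ therefore has excess risk at most $2\,\mathrm{TV}(\alpha_v,\beta_v)$ under $\alpha_v$. Apply the Cauchy–Schwarz inequality and (5). ∎

**Proof (of Theorem III.8).** The eigenvalues of the channel matrix are $(1+\omega)/2$ with $\omega^3=1$, so it is invertible.

Draw two codebooks, each of $N=\lfloor(3/2)^n\rfloor$ independent uniform words. Let $f_j$ be the Bayes rule for book $j$. Choose $J$ uniformly, and let $X$ be a uniformly chosen entry of book $J$. Given the books, $J$ and $Y$, no denoiser has smaller expected loss than $f_J$.

Call a word compatible with $Y$ if it could have produced $Y$. All compatible words have likelihood $2^{-n}$. Each entry other than the chosen one is compatible independently with probability $(2/3)^n$. So with probability tending to $e^{-2}$, each book has exactly one compatible entry.

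On this event $f_J$ makes no error. Given the books and $Y$, the two compatible entries are equally likely. Any denoiser therefore errs with probability at least $1/2$ wherever they differ. The false entry is uniform among compatible words, so they differ in $n/2$ positions on average.

The average regret is thus at least $e^{-2}/4-o(1)$. Some fixed pair of books and some $x$ attain this bound. ∎

### D. Other Lemmas

**Lemma D.1.** Let $\Gamma$ be a function of the noise alone, with $\mathbb E\Gamma=0$ and $\mathbb Ee^{|\Gamma|}\le3$. Then
$$\Phi(\Gamma)\le2\,\mathrm{KL}(P\|Q)+7.$$
If $P\le e^KQ$, then also $\Phi(\Gamma)\le8(1+\Delta)\log(e+K)$.

**Proof.** Unmarked expectations are under $P$. The hypotheses give $\mathbb E\Gamma^2\le4$ and $\mathbb E\Gamma_-=\frac12\mathbb E|\Gamma|\le1$. We also use the following consequence of Markov's inequality:
$$\mathbb Ee^{A}\le1\quad\Longrightarrow\quad\mathbb EA_+\le1\ \text{ and }\ \mathbb EA_+^2\le2.\tag{6}$$

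The variational formula for relative entropy [2] and Jensen's inequality give
$$\mathbb Eg(Y)\le\Delta+\log\mathbb E_Qe^{g(Y)}\le\Delta+\log3 .$$
Next, $-\ell\Gamma\le\ell\Gamma_-+\ell_-\Gamma_+$. Since $\mathbb Ee^{-\ell}\le1$, (6) and the Cauchy–Schwarz inequality give $\mathbb E[\ell_-\Gamma_+]\le2\sqrt2$. Hence
$$\Phi(\Gamma)\le\Delta+4+\mathbb E[\ell\,\Gamma_-].\tag{7}$$

For the first bound, let $\ell_0=\log(P(X)/Q(X))$. It is independent of $\Gamma$, so
$$\mathbb E[\ell_0\Gamma_-]=\mathrm{KL}(P\|Q)\,\mathbb E\Gamma_-\le\mathrm{KL}(P\|Q).$$
Also $\mathbb Ee^{\ell-\ell_0}\le\mathbb E_Qe^{\ell}=1$, so (6) gives $\mathbb E[(\ell-\ell_0)\Gamma_-]\le2\sqrt2$. Substitute both estimates into (7), and use the data processing inequality $\Delta\le\mathrm{KL}(P\|Q)$.

For the second bound, note that $\ell\le K$, and that $\mathbb E\ell_+\le\Delta+1$ by (6). With $\tau=\log(e+K)\ge1$,
$$\mathbb E[\ell\,\Gamma_-]\le\tau\,\mathbb E\ell_++K\,\mathbb E(|\Gamma|-\tau)_+\le\tau(\Delta+1)+3Ke^{-\tau}.$$
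By (7), $\Phi(\Gamma)\le\tau(\Delta+1)+\Delta+7\le8\tau(\Delta+1)$. ∎

**Lemma D.2.** Let $W(\cdot|x)=(1-p)V(\cdot|x)+p\nu$ be a finite channel, where $V$ is a channel and $0<p<1$. Let $\xi_v$ indicate that position $v$ uses $\nu$, and put
$$\Gamma=\frac1{4\sqrt n}\sum_v(\xi_v-p).$$
Then $\Gamma$ satisfies the hypotheses of Lemma D.1. If $\alpha_v$ and $\beta_v$ are the laws of $X_v$ given $Y_{-v}$ under $P$ and $Q$, then
$$\sum_v\mathbb E_P\,\mathrm{KL}(\alpha_vW\|\beta_vW)\le\frac{4\sqrt n}{p}\,\Phi(\Gamma).$$

**Proof.** Clearly $\mathbb E\Gamma=0$, and Hoeffding's lemma gives $\mathbb Ee^{|\Gamma|}\le2e^{1/128}<3$.

Let position $v$ use the channel $W_{t_v}=(1-t_v)V+t_v\nu$. The supports of $\tilde P$ and $\tilde Q$ are constant for $t\in(0,1)^n$, so $\Delta$ is smooth there. We compute $\Delta'=\sum_v\partial\Delta/\partial t_v$ at $t=(p,\dots,p)$ in two ways.

First, the chain rule writes $\Delta$ as the divergence between the two laws of $Y_{-v}$, plus $\mathbb E_Pk_v(t_v)$, where
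$$k_v(s)=\mathrm{KL}(\alpha_vW_s\|\beta_vW_s).$$
Neither those laws nor $\alpha_v,\beta_v$ depend on $t_v$. The function $k_v$ is convex and $k_v(1)=0$, so $k_v(p)\le-(1-p)k_v'(p)$. Summing over $v$,
$$\sum_v\mathbb E_Pk_v(p)\le-(1-p)\Delta'.$$

Second, when all the $t_v$ move together, the logarithmic derivative of the law of $\xi$ is $4\sqrt n\,\Gamma/(p(1-p))$. Since $\sum_y\tilde P'(y)=0$,
$$\Delta'=\sum_y\ell(y)\tilde P'(y)-\sum_y\tilde P(y)\frac{\tilde Q'(y)}{\tilde Q(y)}=-\frac{4\sqrt n}{p(1-p)}\,\Phi(\Gamma).$$
Combining the last two displays proves the lemma. ∎
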